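# A Lower Bound for Coorbit Embeddings of Point Clouds with Small Template Orbits

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how few coordinates an injective coorbit embedding of clouds of $n$ points in $\mathbb{R}^d$ can have, for $d\ge 2$. Barrett, Kiem and Wadas reach dimension $O(dn^2)$ using templates whose $S_n$-orbits have only $n$ elements. Generic templates, whose orbits have $n!$ elements, reach $(2n-1)d$. We prove that if every template has an orbit of size at most $N$, where $N\ge n$, then the dimension is at least $c\,dn(\log n)^2/\log N$ for an absolute constant $c>0$. This holds whichever entries of the sorted coorbits are kept. For orbits of polynomial size, the bound is optimal up to a factor $O(\log\log n)$. It also shows that dimension $O(dn)$ requires an orbit of size $n^{\Omega(\log n)}$. For fixed $d$ and templates with one non-zero column, we obtain the more precise lower bound $(1-o(1))(d-1)n\log_2 n$.

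## 1 Introduction and Background

### 1.1 Motivation

A coorbit embedding takes the inner products of a data point with every element in the orbit of a template, sorts them, and keeps some of the entries. For point clouds the group is $S_n$, so a typical orbit is far too large to list. Barrett, Kiem and Wadas [4] avoid this by using templates with one non-zero column, whose orbits have $n$ elements. They take $n(d-1)+1$ such templates, keep one entry for each orbit element, and obtain a bi-Lipschitz embedding of dimension $O(dn^2)$. They also note that dimension $2dn$ is possible with generic templates.

Their description of the map as a coorbit embedding suggests two ways to close this gap while keeping the orbits small.

> **Fewer entries**: Keep only selected entries of each sorted list, and use many more templates. For generic templates, one entry from each list is enough.
>
> **Richer templates**: Allow a bounded number of non-zero columns. The orbits still have polynomial size, and each entry now involves several points of the cloud.

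We show that neither change, nor both together, reaches dimension $O(dn)$ when $d\ge2$. Section 2 reviews the known bounds. Section 3 treats arbitrary entries for single-column templates, and Section 4 extends the bound to arbitrary templates with small orbits. Section 5 discusses sharpness and scope.

### 1.2 Clouds and Coorbits

Throughout, $d\ge2$, logarithms are to base 2, and $[n]=\{1,\dots,n\}$. An **$n$-cloud** is a multiset of $n$ points in $\mathbb{R}^d$, or equivalently an orbit in $V=\mathbb{R}^{d\times n}$ under column permutation. Unions of clouds count multiplicity. A family of functions **separates** a set of clouds if no two different clouds in the set agree under all of the functions.

**Definition 1.1** (cf. [3])**.** For a **template** $w\in V$ and $j\in[n!]$, let $\xi_{w,j}(X)$ be the $j$th largest entry of the list $(\langle X,\sigma\cdot w\rangle:\sigma\in S_n)$. A **coorbit embedding** of dimension $m$ is a map $(\xi_{w_1,j_1},\dots,\xi_{w_m,j_m})$. Templates may be repeated.

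A coorbit embedding that is injective on clouds is bi-Lipschitz [2], so we only discuss injectivity.

**Definition 1.2.** For non-zero $z\in\mathbb{R}^d$, the **$z$-height** of a point $x$ is $\langle z,x\rangle$. The **order statistic** $q_{z,j}(X)$, with **direction** $z$ and **rank** $j\in[n]$, is the $j$th largest $z$-height in $X$.

The coordinates that come from the template $[z,0,\dots,0]$ are exactly the order statistics with direction $z$; see [4, Proposition 4.1].

**Question 1.1.** For $N\ge n$, let $m(d,n,N)$ be the least dimension of an injective coorbit embedding whose templates all have orbits of size at most $N$. How large is $m(d,n,N)$? In particular, is it $O(dn)$ for some $N$ polynomial in $n$?

Theorem 4.1 gives $m(d,n,N)\ge c\,dn(\log n)^2/\log N$, so the answer to the second question is no.

## 2 Earlier Bounds

### 2.1 Generic Templates

An injective coorbit embedding is continuous and one-to-one near any matrix with distinct columns. By invariance of domain,

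$$m(d,n,N)\ge dn. \tag{1}$$

Without a restriction on orbits, this is correct up to a factor of 2. Cahill, Iverson, Mixon and Packer [6] proved this using the largest entry of each list, and Balan and Tsoukanis extended it to arbitrary entries.

**Theorem 2.1** (Theorem 2.4 in [3], for point clouds)**.** *If $m\ge(2n-1)d$ and $w_1,\dots,w_m\in V$ are generic, then $(\xi_{w_1,j_1},\dots,\xi_{w_m,j_m})$ is injective on clouds for every choice of $j_1,\dots,j_m$.*

### 2.2 Complete Sorted Lists

The map that keeps all $n$ order statistics in each of $k$ directions was studied by Balan, Haghani and Singh [1]. The embedding of [4] has this form. The closest predecessor of our results is the following bound of Dym, Wellershoff, Tsoukanis, Levy and Balan.

**Theorem 2.2** (Theorem 5 in [8])**.** *If $\lceil k/(d-1)\rceil\le\log n+1$, then the complete sorted lists in $k$ directions do not separate $n$-clouds.*

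Its proof builds a parallelepiped with an edge orthogonal to each direction, and compares the even vertices with the odd ones. In the plane this construction is classical [5, 11].

In the other direction, Lester and Sørensen proved the following, building on Matoušek, Přívětivý and Škovroň [11] and on work of Hair and Sahai.

**Theorem 2.3** (Theorem 1.1 in [9])**.** *For $n\ge4$, there are $O(d\log n\log\log n)$ directions whose complete sorted lists separate $n$-clouds. The implied constant is absolute.*

Theorem 2.2 counts directions, so it does not answer Question 1.1 even for $N=n$. A family of $2dn$ order statistics may use $2dn$ different directions, and the complete lists in those directions will typically separate all clouds. We need two clouds whose lists differ, but only at ranks that are not read.

## 3 Single-Column Templates

Fix $m$ order statistics on $n$-clouds, with $n\ge3$. Choose $u\in\mathbb{R}^d$ orthogonal to none of their directions. We have $q_{\lambda z,j}=\lambda q_{z,j}$ for $\lambda>0$, and $q_{-z,j}=-q_{z,n+1-j}$. We may therefore assume that $\langle z,u\rangle=1$ for every direction $z$. Different directions are then non-parallel.

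Let $Z$ be the set of directions, and let $J_z\subseteq[n]$ be the set of ranks read in direction $z$. Thus $\sum_z|J_z|\le m$.

Near a well-chosen rank, only about $m/n$ directions can be read almost completely. We handle those with the parallelepiped from Theorem 2.2. In the other directions, we use the rest of the cloud to push the vertices of the parallelepiped into unread ranks.

### 3.1 Hidden Parallelepipeds

Section 4 will require a bound that tolerates some additional continuous coordinates, so we include them from the start.

**Lemma 3.1.** *Let $g,h\ge1$. Suppose that an $n$-cloud $X_0$ contains $g2^h$ distinct points*

$$y_i+\sum_{l\in I}v_l,\qquad i\in[g],\quad I\subseteq[h],$$

*which we call vertices. Suppose that every $z\in Z$ satisfies at least one of the following:*

*(a) $z$ is orthogonal to some $v_l$;*

*(b) none of the values $q_{z,j}(X_0)$, $j\in J_z$, is the $z$-height of a vertex.*

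*If $e<gd$, then the given order statistics together with any $e$ continuous real functions fail to separate the $n$-clouds in the unit ball.*

*Proof.* The hypotheses are invariant under scaling, so assume that $X_0$ lies in the open unit ball. For $\theta=(\theta_1,\dots,\theta_g)\in\mathbb{R}^{gd}$, form $X_\theta$ by moving the vertex indexed by $(i,I)$ through $(-1)^{|I|}\theta_i$. Restrict $\theta$ to a sphere of sufficiently small radius about the origin.

If $z\perp v_l$, then the involution $I\mapsto I\triangle\{l\}$ matches the $z$-heights of $X_\theta$ with those of $X_{-\theta}$. If $z$ satisfies (b) and $j\in J_z$, then the motion changes neither the number of heights above $q_{z,j}(X_0)$ nor the number equal to it. In both cases, $q_{z,j}(X_\theta)=q_{z,j}(X_{-\theta})$ for all $j\in J_z$.

The Borsuk–Ulam theorem [10] states that a continuous map from a sphere in $\mathbb{R}^{gd}$ to $\mathbb{R}^{gd-1}$ identifies some antipodal pair. Hence the $e$ additional functions also agree on $X_\theta$ and $X_{-\theta}$ for some $\theta$ on our sphere.

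These two clouds are different. Choose $i$ with $\theta_i\neq0$, and cancel the points that were not moved. The only remaining point near $y_i$ is $y_i+\theta_i$ in one cloud and $y_i-\theta_i$ in the other. □

### 3.2 Controlling Ranks

A pair of distant points can insert prescribed heights in several directions, while having a known effect in all directions outside their span.

**Lemma 3.2.** *Let $U\subseteq Z$ be linearly independent, let $\tau_z\in\mathbb{R}$ for $z\in U$, and let $H>0$. There is a pair of points such that, for every $z\in Z$, one of the two has $z$-height greater than $H$, and the other has $z$-height*

- *equal to $\tau_z$, if $z\in U$;*
- *less than $-H$, if $z\notin\operatorname{span}U$.*

*Proof.* Choose $x$ with $\langle z,x\rangle=\tau_z$ for all $z\in U$. Choose $v\in U^\perp$ orthogonal to no element of $Z\setminus\operatorname{span}U$, taking $v=0$ if $U$ spans $\mathbb{R}^d$. For large $R$, the points $x+Rv$ and $(H+1)u-Rv$ have the stated properties. □

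We also need a starting rank after which few ranks are read, at every scale. The next lemma is a discrete form of F. Riesz's rising sun argument. Put

$$\kappa(a,L)=\sum_{z\in Z}|J_z\cap(a,a+L]|.$$

**Lemma 3.3.** *Every interval of $\nu\geq1$ consecutive integers contains an $a$ such that $\kappa(a,L)\le mL/\nu$ for all integers $L\ge1$.*

*Proof.* Suppose not. Start at the least integer of the interval, and repeatedly replace $a$ by $a+L$, where $L$ violates the inequality at $a$. Stop on leaving the interval. The ranges $(a,a+L]$ are disjoint and have total length at least $\nu$. Summing gives $\sum_z|J_z|>m$, a contradiction. □

### 3.3 The Lower Bound

Write $\Lambda=\lceil\log n\rceil\ge2$.

**Proposition 3.1.** *Let $s$ be a positive integer, put $Q=\min\{d,40\Lambda^5s^2\}$, and assume that $9\Lambda^3sQ\le n$. Suppose that the $m$ order statistics, together with $e$ continuous real functions, separate the $n$-clouds in the unit ball. Then, with $g=\lfloor e/d\rfloor+1$,*

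$$m\ge(d-1)\,n\,\big(\log(s/g)-7\big).$$

*Proof.* Put $\mu=m/((d-1)n)$ and suppose that $\mu<\log(s/g)-7$. In particular, $\mu\le\Lambda$. We construct a cloud to which Lemma 3.1 applies.

**Step 1: the starting rank.** Put $B=4\Lambda^2s$ and $T=BQ$. Then $2T+s\le n/\Lambda$. Apply Lemma 3.3 to the integers from $T$ to $n-s-T$. It gives an $a$ in this range with

$$\kappa(a,L)\le(d-1)\frac{\mu\Lambda}{\Lambda-1}L\le2(d-1)\Lambda L\qquad\text{for all }L\ge1. \tag{2}$$

Let $L_0=(\Lambda+1)s$. Call $z$ **heavy** if $|J_z\cap(a,a+L_0]|>\Lambda s$. By (2), the number of heavy directions is at most

$$(d-1)\mu\frac{\Lambda+1}{\Lambda-1}\le(d-1)(\mu+4).$$

If $z$ is not heavy, let $b_z(1)<\dots<b_z(s)$ be the first $s$ integers in $(a,a+L_0]\setminus J_z$. For such $z$, call $(z,j)$ an **obstacle** if $j\in J_z$ and $a<j<b_z(s)$. By (2), there are at most $dB$ obstacles.

**Step 2: batches.** As long as possible, remove $d$ obstacles whose directions form a basis of $\mathbb{R}^d$. This produces at most $B$ bases. The directions of the remaining obstacles lie in a single hyperplane $W$ through the origin.

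We will split each basis into at most $Q$ non-empty **batches**. A batch **disturbs** $z\in Z$ if $z$ lies in the span of its directions without being one of them. In that case, the expansion of $z$ in the basis involves at least two vectors, and all the vectors involved belong to that batch. Thus at most one batch from each basis disturbs $z$.

Call $z$ **spoiled** if it is disturbed by some batch and $J_z$ meets $(a,a+s+B]$.

If $Q=d$, use batches of size one, so that nothing is disturbed. Otherwise, give the members of each basis independent uniform labels in $[Q]$, and group them by label. A given direction is then disturbed with probability at most $B/Q$. By (2), at most $10(d-1)\Lambda^3s$ of the sets $J_z$ meet $(a,a+s+B]$. The expected number of spoiled directions is therefore at most

$$10(d-1)\Lambda^3s\cdot B/Q=d-1.$$

In either case, we can fix a splitting with at most $d-1$ spoiled directions. Let $T'\le T$ be the number of batches.

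**Step 3: the vertices.** Any $d-1$ directions lie in a hyperplane through the origin. Hence the heavy directions, the spoiled directions and $W$ are covered by $h=\lceil\mu\rceil+6$ such hyperplanes. Let $v_1,\dots,v_h$ be non-zero normals to them. Our assumption on $\mu$ gives $g2^h\le s$.

Call $z\in Z$ **active** if it is orthogonal to no $v_l$. An active direction is neither heavy nor spoiled, and all its obstacles belong to batches.

Rescale the $v_l$ generically and choose $y_1,\dots,y_g$ generically. Let $P$ consist of the vertices $y_i+\sum_{l\in I}v_l$ and $s-g2^h$ further generic points. Then the $s$ points of $P$ are distinct, and their heights are distinct in every active direction. Indeed, each unwanted coincidence is a non-trivial linear condition on these choices.

**Step 4: the rest of the cloud.** Choose $H>\max|\langle z,x\rangle|$, where the maximum is over $z\in Z$ and $x\in P$. For each obstacle $(z,j)$ with $z$ active, choose a number $\tau(z,j)$ that is not a $z$-height of $P$, and has exactly $|\{i:b_z(i)<j\}|$ of the $z$-heights of $P$ above it. For all other obstacles put $\tau(z,j)=0$.

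Let $X_0$ consist of:

- the set $P$;
- for each batch, the pair from Lemma 3.2 with the heights $\tau(z,j)$;
- $a-T'$ copies of $(H+1)u$;
- $n-s-a-T'$ copies of $-(H+1)u$.

The multiplicities are non-negative by the choice of $a$, and there are $n$ points in total. Inactive directions satisfy condition (a) of Lemma 3.1. We check that every active direction $z$ satisfies (b).

Suppose first that $z$ is not disturbed, and consider the $i$th highest point of $P$. No other point has the same height. The points above it are the $a-T'$ copies of $(H+1)u$, one point from each of the $T'$ pairs, $i-1$ points of $P$, and one further point for each obstacle $(z,j)$ with $j<b_z(i)$. There are $b_z(i)-a-i$ such obstacles. Its rank is therefore $b_z(i)$, which is not in $J_z$.

Suppose instead that $z$ is disturbed. Since $z$ is not spoiled, $J_z$ misses $(a,a+s+B]$, and so $z$ has no obstacles. At least $a$ heights exceed $H$. At most $B$ batches disturb $z$, so all but at most $a+s+B$ heights are below $-H$. Hence $|q_{z,j}(X_0)|>H$ for every $j\in J_z$.

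Condition (b) holds in both cases. Since $e<gd$, Lemma 3.1 contradicts the assumed separation. □

It remains to choose $s$.

**Theorem 3.1.** *Let $d\ge2$ and $n\ge3$. If $m$ order statistics, together with $e\ge0$ continuous real functions, separate the $n$-clouds in the unit ball of $\mathbb{R}^d$, then*

$$m\ge(d-1)\,n\,\Big(\log\max\{n/d,\,n^{1/3}\}-\log(1+e/d)-3\log\lceil\log n\rceil-12\Big).$$

*In particular, for fixed $d$, an injective coorbit embedding with single-column templates has dimension at least $(1-o(1))(d-1)n\log n$.*

*Proof.* Put $M=\max\{n/d,n^{1/3}\}$ and $s=\lfloor M/(9\Lambda^3)\rfloor$. If $s=0$, the asserted bound is negative. Otherwise $s\ge M/(18\Lambda^3)$.

The condition $9\Lambda^3sQ\le n$ follows from $Q\le d$ when $M=n/d$, and from $Q\le40\Lambda^5s^2$ when $M=n^{1/3}$. Now apply Proposition 3.1, using $g\le1+e/d$ and $7+\log18<12$. □

## 4 Templates with Small Orbits

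We reduce the general case to Theorem 3.1 by fixing all but a few points of the cloud. If the fixed points are placed well, almost every coordinate becomes either a constant or, up to a constant, an order statistic of the free points.

Write $(k)_\ell=k(k-1)\cdots(k-\ell+1)$.

**Definition 4.1.** Let $z_1,\dots,z_\ell\in\mathbb{R}^d$ be non-zero, not necessarily distinct, and let $j\in[(k)_\ell]$. The **statistic** with columns $z_1,\dots,z_\ell$ and rank $j$ sends a $k$-cloud $\{x_1,\dots,x_k\}$ to the $j$th largest entry of the list

$$\Big(\sum_{a=1}^\ell\langle z_a,x_{\iota(a)}\rangle\ :\ \iota:[\ell]\to[k]\text{ injective}\Big).$$

For $\ell=0$ the statistic is zero.

In Sections 4.1 and 4.2, $n$ is larger than a suitable absolute constant, $r$ is an integer with $1\le r\le\log n$, and all implied constants are absolute. Fix a prime $s$ with $n^{1/12}\le s\le2n^{1/12}$. Then

$$s>r,\qquad r^3s^9\le n/100. \tag{3}$$

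Fix $m$ statistics on $n$-clouds, each with at most $r$ columns. Choose $u$ so that $z\mapsto\langle z,u\rangle$ is one-to-one and nowhere zero on the set of all their columns.

For a statistic on $k$-clouds that uses some of these columns, write $\omega_a=\langle z_a,u\rangle$ and $\omega_A=\sum_{a\in A}\omega_a$. Let $p_+$ and $p_-$ count the indices $a$ with $\omega_a>0$ and $\omega_a<0$. Define the upper and lower **depths** of the statistic by

$$y_+=\frac{k(j-\frac12)}{(k)_\ell},\qquad y_-=k-y_+.$$

Negating all the columns and reversing the rank negates the statistic and exchanges $(p_+,y_+)$ with $(p_-,y_-)$. The two signs can therefore be treated symmetrically.

### 4.1 Removing Distant Points

**Lemma 4.1.** *Let $f$ be such a statistic on $k$-clouds, with $\ell<k$ columns. There is a statistic $f'$ on $(k-1)$-clouds such that, on any bounded family of clouds $X$ and for all sufficiently large $R$,*

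$$f(X\cup\{Ru\})=f'(X)+\text{constant}.$$

*Either the columns of $f'$ are those of $f$ with one deleted, or they are the same as those of $f$. In the second case, if $\ell\ge1$, the depths of $f'$ are*

$$y'_\pm=(y_\pm-p_\pm)\frac{k-1}{k-\ell}. \tag{4}$$

*Proof.* For large $R$, the sorted list falls into groups according to the coefficient of $R$. This coefficient is $\omega_a$ if $\iota(a)$ is the new point, and zero if the new point is unused. The positions of the groups do not depend on $X$ or $R$.

By the choice of $u$, the group with coefficient $\omega_a$ consists of identical copies of the list for $X$ with the column $z_a$ deleted, shifted by $R\omega_a$. If rank $j$ falls in this group, we obtain the first alternative.

The group with coefficient zero is the list for $X$ with all $\ell$ columns. For $\ell\ge1$, it has $p_+(k-1)_{\ell-1}$ entries above it and $p_-(k-1)_{\ell-1}$ below it. If rank $j$ falls in this group, then (4) follows from $y_+=(j-\frac12)/(k-1)_{\ell-1}$ and symmetry. □

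For each of our $m$ statistics $f$, define $f_n=f$ and $f_{k-1}=(f_k)'$. Given $k>n/2$ and a bounded family of $k$-clouds, choose $R_{k+1},\dots,R_n$ successively, each sufficiently large. On that family we then have

$$f\big(Y\cup\{R_{k+1}u,\dots,R_nu\}\big)=f_k(Y)+\text{constant} \tag{5}$$

for all $m$ statistics at once.

**Definition 4.2.** A statistic is **live** if, for one of the two signs, $p_\pm\ge1$ and $y_\pm\le p_\pm s$. For $t\in[s^4]$, it is **$t$-marginal** if, for one of the two signs, $p_\pm\ge1$ and $y_\pm$ is within distance 1 of one of the numbers

$$is\quad\text{or}\quad p_\pm s+it,\qquad i=0,1,\dots,p_\pm.$$

**Lemma 4.2.** *Fix $f$ and $t\in[s^4]$. Among the integers $k\in(n/2,n]$, the statistic $f_k$ is live for $O(rs)$ values and $t$-marginal for $O(r^2)$ values.*

*Proof.* The values of $k$ for which $f_k$ has at least one column form at most $r$ intervals, on each of which the columns do not change. Fix one interval and one sign, write $(p,y)$ for $(p_\pm,y_\pm)$, and assume $p\ge1$.

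Whenever $y\le n/(8r)$, equation (4) shows that the next depth in the interval satisfies

$$y'\le y-p+\frac{yr}{k-r}\le y-p+\frac12\le y-\frac p2.$$

Thus the depths that are at most $n/(8r)$ are spaced at least $p/2$ apart. By (3), every depth relevant to Definition 4.2 is in this range.

It follows that at most $2s+1$ depths lie in $[0,ps]$, and at most $5(2p+1)$ lie within distance 1 of the listed numbers. Sum over the intervals and the signs. □

### 4.2 Isolating a Small Cloud

Let $k\in(n/2,n]$ and $t\in[s^4]$. For an $s$-cloud $X=\{x_1,\dots,x_s\}$ in the unit ball, let $Y_t(X)$ be the $k$-cloud made of three parts: the translate $X+R^2u$, then $t$ copies of $Ru$, then $k-s-t$ copies of the origin.

An entry of the list that involves two points of $X$ need not be an order statistic. The purpose of the second part is to shift the selected rank away from such entries.

**Lemma 4.3.** *For each statistic $f=f_k$ as above, there is a set $\mathcal T(f)\subseteq[s^4]$ of size $O(r^2s^3)$ with the following property. If $f$ is not $t$-marginal and $R$ is sufficiently large, then, as a function of the $s$-cloud $X$ in the unit ball:*

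*(a) $f(Y_t(X))$ is constant if $f$ is not live;*

*(b) $f(Y_t(X))$ is an order statistic of $X$ plus a constant if $f$ is live and $t\notin\mathcal T(f)$.*

*Proof.* Assume $\ell\ge1$. Give each injection $\iota$ the weight $k/(k)_\ell$. Lay the entries of the list along $[0,k]$ in non-increasing order, with lengths equal to their weights. Then $f(Y_t(X))$ is the entry at position $y_+$.

Let $A$ and $B$ be the sets of indices that $\iota$ sends into the first and second parts. Its entry is

$$R^2\omega_A+R\omega_B+\sum_{a\in A}\langle z_a,x_{\iota(a)}\rangle.$$

For large $R$, the list falls into **blocks**, ordered lexicographically by the **key** $(\omega_A,\omega_B)$. Their positions do not depend on $X$.

**Locating the blocks.** For each $a$, the injections with $a\in A$ have total weight $s$, and those with $a\in B$ have total weight $t$. A union bound over pairs of indices shows that the injections with $|A|+|B|\ge2$ have weight at most $\delta=r^2(s+t)^2/k$. Similarly, those with $|A|\ge2$ have weight at most $\varepsilon=r^2s^2/k$. By (3), we have $(2r+1)\delta<1/2$ and $\varepsilon<1/2$.

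Let $\omega>0$. Suppose that $\omega_a>\omega$ for $i$ indices and $\omega_a=\omega$ for $\nu\ge1$ indices. Up to an error of at most $(2r+1)\delta$ in each endpoint:

- the block with key $(\omega,0)$ runs from $is$ to $(i+\nu)s$;
- the block with key $(0,\omega)$ runs from $p_+s+it$ to $p_+s+(i+\nu)t$.

With the same error, the block with key $(0,0)$ begins at $p_+(s+t)$. It begins exactly at $0$ if $p_+=0$. The symmetric statements hold from the bottom of the list.

Since $f$ is not $t$-marginal, position $y_+$ lies in one of the blocks just described. It is more than $1/2$ from both ends of that block, except possibly when the key is $(0,0)$ and $p_+p_-=0$. The first component of the key is non-zero exactly when $f$ is live.

**Proof of (a).** The key is $(0,\omega)$ for some real $\omega$. The entries of this block with $A=\emptyset$ all equal $R\omega$. If $p_+p_-=0$, there are no other entries. Otherwise, the other entries have $|A|\ge2$, so their total weight is less than $1/2$, while $y_+$ is more than $1/2$ from both ends. In either case, $f(Y_t(X))=R\omega$.

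**Proof of (b).** By symmetry, assume that the key is $(\omega,0)$ with $\omega>0$. The value of $\omega$ is determined by $f$ and $s$, independently of $t$. Let $z$ be the column with $\langle z,u\rangle=\omega$. If $\ell=1$, then $f(Y_t(X))=R^2\omega+q_{z,j}(X)$, so assume $\ell\ge2$.

Call an injection **simple** if $|A|\le1$. The simple injections in our block have entries $R^2\omega+\langle z,x_i\rangle$, and each $i\in[s]$ receives the same weight. Let $D_0$ and $D$ be the total weights of the simple injections with $\omega_A>\omega$ and $\omega_A=\omega$, respectively. Neither depends on $t$, and $s/2\le D\le rs$.

Condition on $A=\{a\}$, where $\omega_a=\omega$. The other $\ell-1$ indices are then injected uniformly into $k-s$ points. Exactly $p_+-1$ of them have positive $\omega$-value. The conditional probabilities of $\omega_B>0$ and $\omega_B=0$ are therefore

$$\pi_+=\frac{(p_+-1)t}{k-s}+O\Big(\frac{r^2t^2}{n^2}\Big),\qquad \pi_0=1-\frac{(\ell-1)t}{k-s}+O\Big(\frac{r^2t^2}{n^2}\Big).$$

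For $0\le i\le s$, put $\beta_i(t)=D_0+D(\pi_++\pi_0\,i/s)$. By (3),

$$\beta_i(t)=D_0+\frac{Di}{s}+\frac{D\big((p_+-1)s-(\ell-1)i\big)}{s(k-s)}\,t+O\Big(\frac1n\Big). \tag{6}$$

Let $\mathcal T(f)$ be the set of $t\in[s^4]$ for which $|y_+-\beta_i(t)|\le\varepsilon$ for some $0<i<s$. In all the cases treated earlier, take $\mathcal T(f)$ to be empty.

For $0<i<s$, the prime $s$ does not divide $(\ell-1)i$. The integer $(p_+-1)s-(\ell-1)i$ is therefore non-zero, and the coefficient of $t$ in (6) has absolute value at least $1/(2n)$. Each $i$ thus contributes $O(n\varepsilon+1)=O(r^2s^2)$ values of $t$, and $|\mathcal T(f)|=O(r^2s^3)$.

Now let $t\notin\mathcal T(f)$. The block begins at or after $\beta_0(t)$ and ends at or before $\beta_s(t)+\varepsilon$. Hence $\beta_0(t)+\varepsilon<y_+<\beta_s(t)$. It follows that there is an $i\in[s]$, independent of $X$, with

$$\beta_{i-1}(t)+\varepsilon<y_+<\beta_i(t).$$

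Put $v=R^2\omega+q_{z,i}(X)$. The simple entries greater than $v$ have weight at most $\beta_{i-1}(t)$, and all the non-simple entries have weight at most $\varepsilon$. So the entries greater than $v$ have total weight less than $y_+$. The simple entries that are at least $v$ have weight at least $\beta_i(t)>y_+$. Therefore $f(Y_t(X))=v$. □

**Proposition 4.1.** *There are a vector $x_*$ and an $(n-s)$-cloud $C$ such that the $m$ functions*

$$X\longmapsto f\big((X+x_*)\cup C\big),$$

*on $s$-clouds in the unit ball, fall into three classes: $O(rsm/n)$ order statistics plus constants, $O(r^3m/n)$ other continuous functions, and constant functions.*

*Proof.* Choose integers $k\in(n/2,n]$ and $t\in[s^4]$ independently and uniformly. Call $f$ exceptional if $f_k$ is $t$-marginal, or if $f_k$ is live and $t\in\mathcal T(f_k)$.

By Lemma 4.2, $f_k$ is live with probability $O(rs/n)$. This event does not involve $t$. By Lemmas 4.2 and 4.3, $f$ is therefore exceptional with probability

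$$O(r^2/n)+O(rs/n)\cdot O(r^2/s)=O(r^3/n).$$

By Markov's inequality, we can fix $k$ and $t$ so that the numbers of live and exceptional statistics are each at most three times their means. Choose $R$ large enough for Lemma 4.3 to apply to all the non-exceptional statistics. Then apply (5) to the bounded family of clouds $Y_t(X)$. □

### 4.3 The General Case

A template with a small orbit must have mostly equal columns.

**Lemma 4.4.** *Let $r\ge1$ and $n\ge3r+1$. If $|S_n\cdot w|<\binom n{r+1}$, then all but at most $r$ columns of $w$ equal a single vector $z_0$. Consequently,*

$$\xi_{w,j}(X)=\Big\langle z_0,\sum_{i=1}^nx_i\Big\rangle+f(X)$$

*for a statistic $f$ with at most $r$ columns.*

*Proof.* Group equal columns into classes, and suppose that every class has size at most $n-r-1$. Then some union of classes has size $b\in[r+1,n-r-1]$. Indeed, either one class has size at least $r+1$, or adding classes one at a time reaches a size in $[r+1,2r]$. The orbit then has at least $\binom nb\ge\binom n{r+1}$ elements, a contradiction.

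Subtract $z_0$ from every column, leaving $\ell\le r$ non-zero columns. The coorbit of the resulting template is the list in Definition 4.1, with each entry repeated $(n-\ell)!$ times. □

We can now prove the main result.

**Theorem 4.1.** *There is an absolute constant $c>0$ with the following property. Let $d,n\ge2$ and $N\ge n$. If a coorbit embedding of dimension $m$ is injective on $n$-clouds in $\mathbb{R}^d$, and all its templates have orbits of size at most $N$, then*

$$m\ \ge\ c\,dn\,\frac{(\log n)^2}{\log N}.$$

*Proof.* Put $r=\lfloor2\log N/\log n\rfloor\ge2$. If $n$ is bounded or $r>\log n$, the result follows from (1) once $c$ is small enough. It is also immediate if $m\ge dn\log n$. Assume therefore that $n$ is large, $r\le\log n$ and $m<dn\log n$. Then

$$\binom n{r+1}\ge\Big(\frac n{r+1}\Big)^{r+1}\ge n^{(r+1)/2}>N.$$

By Lemma 4.4, the $n$-clouds are separated by $m$ statistics with at most $r$ columns, together with the $d$ coordinates of $\sum_ix_i$.

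Apply Proposition 4.1 to these statistics. The map $X\mapsto(X+x_*)\cup C$ is injective on multisets. Hence the $s$-clouds in the unit ball are separated by $m_1=O(rsm/n)$ order statistics together with $e=d+O(r^3m/n)$ continuous functions.

Our assumptions give $1+e/d=O((\log n)^4)$. Theorem 3.1, with $s$ in place of $n$, now yields

$$m_1\ge(d-1)\,s\,\Big(\tfrac13\log s-O(\log\log n)\Big)\ge\tfrac1{40}(d-1)\,s\log n$$

for large $n$. Comparing the two bounds on $m_1$ gives $m=\Omega(dn\log n/r)$. Since $r\le2\log N/\log n$, the theorem follows. □

## 5 Discussion

### 5.1 Sharpness

Complete sorted lists come from templates with orbits of size $n$. Theorems 2.3 and 4.1 therefore answer Question 1.1 for polynomial $N$, up to a doubly logarithmic factor.

**Corollary 5.1.** *There are absolute constants $c,C>0$ such that, for $d\ge2$, $n\ge4$, $K\ge1$ and $n\le N\le n^K$,*

$$\frac cK\,dn\log n\ \le\ m(d,n,N)\ \le\ C\,dn\log n\log\log n.$$

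*For arbitrary $N\ge n$, the inequality $m(d,n,N)\le Kdn$ implies $N\ge n^{(c/K)\log n}$.*

Thus, for fixed $K$, discarding entries and enriching the templates can save at most a factor $O(\log\log n)$ over well-chosen complete lists. In particular, Theorem 2.1 fails for large $n$ if the templates are restricted to a bounded number of non-zero columns, however those columns are chosen. The hypothesis $d\ge2$ is needed, since on the line one sorted list gives dimension $n$.

### 5.2 Scope

Our bounds count coorbit entries before any further processing. A generic linear map can reduce an injective sorted-list embedding to $2dn$ coordinates [1], and Dym and Gortler [7] obtain injective maps with $2dn+1$ coordinates of the form $\sum_jb_{ij}\,q_{z_i,j}(X)$. Our results limit how sparse such maps can be. By Theorem 4.1 with $N=n$, every injective map of the latter form has $\Omega(dn\log n)$ non-zero weights $b_{ij}$.

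Theorem 4.1 is not a lower bound on running time. Some entries can be computed without listing the orbit. The largest entry, for example, is the value of an assignment problem.

## 6 Conclusion

For $d\ge2$, the dimension $O(dn^2)$ in [4] cannot be improved below order $dn\log n$ by any coorbit embedding whose template orbits have polynomial size. Section 3 proved this for arbitrary entries of single-column templates, and Section 4 reduced the general case to that one.

We have not determined the orbit size at which dimension $O(dn)$ first becomes possible. It lies between $n^{\Omega(\log n)}$ and $n!$. The loss in Theorem 4.1 as $N$ grows comes from Lemma 4.2, where a statistic may be live once for each of its columns. A placement of the fixed points that adapts to the statistics might avoid this loss.

It would also be useful to know whether discarding entries can improve the leading constant. In the plane, complete lists require dimension at least $(5/\log 12-o(1))\,n\log n\approx1.395\,n\log n$ [9, Theorem 1.3], while Theorem 3.1 gives the constant 1 for arbitrary entries.
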